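# The size of nonlinear blocks in convex semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a convex matrix inequality of order $m$ can be replaced, using extra variables, by a linear matrix inequality of any size and finitely many $C^1$ convex matrix inequalities of smaller order that satisfy Slater's condition. For every $m\ge2$ this is impossible in general. It fails for the epigraph of the perspective of every non-algebraic operator convex function, and for a $C^\infty$ map on the whole space whose feasible set is compact and strictly feasible. On the other hand, scalar constraints suffice for a compact, strictly feasible set defined by a $C^2$ map with positive definite second derivative on the boundary. Finally, for the matrix logarithm of order $m\ge2$, every such reformulation with a compact feasible set and real analytic constraints needs a nonlinear block of order greater than $\max\{1,\sqrt{m/6}\}$.

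**Keywords** Semidefinite programming · Matrix convex maps · Extended formulations · Operator convex functions · Convex analysis

## 1 Introduction

We write $S^m$ for the real symmetric matrices of order $m$, $S^m_{++}$ for the positive definite ones, and $A\cdot B$ for $\operatorname{trace}(AB)$. The relation $A\succeq B$ ($A\succ B$) means that $A-B$ is positive semidefinite (definite). A map $G$ from a convex set into $S^m$ is *$\succeq$ convex* if $x\mapsto u^TG(x)u$ is convex for each $u\in\mathbb R^m$.

Auslender and Ramírez (2006) developed penalty and barrier methods for feasible sets
$$C=\{x\in\mathbb R^n: G(x)\preceq0\},$$
where $G$ is $\succeq$ convex and $C^1$, and $G(x^0)\prec0$ for some $x^0$ (Slater's condition). Their work extends that of Auslender (1999), where the matrix constraint is affine and all nonlinear constraints are scalar. Their nonlinear examples are $X^2$, $-\log X$, and $B+\sum_jg_j(x)A_j$ with $g_j$ convex and $A_j\succeq0$. A Schur complement brings the first example back to the older format, and new variables $t_j\ge g_j(x)$ do so for the last. This paper asks whether the nonlinearity can always be moved into scalar constraints, or at least into smaller matrices.

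A *block of order $k$* is a $C^1$, $\succeq$ convex map from an open convex set into $S^k$. A *lift* of a convex set $C$ is a representation
$$C=\pi(Q),\qquad Q=\{w\in E\cap\Omega_1\cap\dots\cap\Omega_p:\ H_i(w)\preceq0,\ i=1,\dots,p\}.\tag{1.1}$$
Here $\pi$ is affine, $E$ is the solution set of a linear matrix inequality (LMI) of any size, and $H_i$ is a block with domain $\Omega_i$. We require a point $w^0\in Q$ with $H_i(w^0)\prec0$ for all $i$. The *order* of the lift is the largest order of its blocks, or $0$ if $p=0$. We denote by $\operatorname{ord}C$ the least order of a lift of $C$.

Differentiability and Slater's condition are the assumptions behind the stopping rule and the dual path of Auslender and Ramírez (2006). Without either one the question is empty, since $C$ is described by $\lambda_{\max}(G(x))\le0$ and also by $\operatorname{dist}(x,C)^2\le0$.

Our main lower bound holds for a wider class. In a *generalized lift*, $E$ may be any convex semialgebraic set. Moreover, the *logarithmic blocks* $-\log X(w)-Z(w)$, with $X(\cdot)$ and $Z(\cdot)$ affine of any size, are not counted in the order.

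Conic lifts were studied systematically by Gouveia et al. (2013). Fawzi (2019) proved that the semidefinite cone of order 3 has no second-order cone lift. Averkov (2019) showed that the cone of order $m$ has no lift by smaller LMIs, and Saunderson (2020) extended this to products of arbitrary cones with short chains of faces. These results restrict every factor of the lift, so they give no information once large LMIs are free. The obstructions of Scheiderer (2018) allow LMIs of any size, but no nonlinear constraints. In (1.1) both are allowed, and the blocks range over an infinite-dimensional class. We know of no earlier lower bound for such lifts.

We prove three results. Firstly, no reduction of the order is possible in general. For $m\ge2$, the epigraph of the perspective of a non-algebraic operator convex function on matrices of order $m$ has no generalized lift of order less than $m$ (Theorem 4.1). The same holds for a compact, strictly feasible set defined by a $C^\infty$ map on all of $\mathbb R^n$ (Theorem 4.2). In particular, the three examples above, taken in all sizes and with $C^1$ functions $g_j$, do not generate convex semidefinite programming.

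Secondly, this phenomenon requires degeneracy. Suppose that $G$ is $C^2$, that $C$ is compact and strictly feasible, and that $D^2G(x)[h,h]\succ0$ for $x\in\operatorname{bd}C$ and $h\ne0$. Then $\operatorname{ord}C\le1$ (Theorem 5.1). For polynomial maps, Nie (2011) obtained order $0$ under such a curvature assumption.

Thirdly, the example $-\log X$ cannot itself be reduced to blocks of bounded order, provided that $Q$ is compact and the blocks are real analytic (Theorem 6.1).

Section 2 collects the tools. Section 3 shows that small blocks can be replaced by their tangent maps without losing certain families of valid inequalities. Sections 4, 5 and 6 contain the three results.

## 2 Preliminaries

### 2.1 Tangent maps and multipliers

For a block $H$ on $\Omega$ and $v\in\Omega$, set
$$L_H^v(w)=H(v)+DH(v)(w-v),\qquad \Delta_H(w,v)=H(w)-L_H^v(w).$$
Convexity gives $\Delta_H(w,v)\succeq0$ for $w\in\Omega$. For $Y\succeq0$ we have
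$$Y\cdot\Delta_H(w,v)=0\iff Y\cdot L_H^w=Y\cdot L_H^v\ \text{ as affine functions}.\tag{2.1}$$
Indeed, the gradient of the nonnegative function $Y\cdot\Delta_H(\cdot,v)$ vanishes at each of its zeros. The converse follows by evaluation at $w$.

Thus (2.1) defines an equivalence relation on $\Omega$. We call its classes the *contact sets of $H$ for $Y$*. For the blocks of a lift we write $L_i^v$ and $\Delta_i$.

The formula $-\log X=\int_0^\infty\big((X+sI)^{-1}-(1+s)^{-1}I\big)ds$ and the resolvent identity give
$$\Delta_{-\log}(X',X)=\int_0^\infty (X+sI)^{-1}(X'-X)(X'+sI)^{-1}(X'-X)(X+sI)^{-1}ds.\tag{2.2}$$

**Lemma 2.1** *Consider a generalized lift (1.1). Let $\ell$ be affine and nonnegative on $C$, and let $v\in Q$ satisfy $\ell(\pi v)=0$. Then there are $Y_i\succeq0$ such that*
$$\ell(\pi w)+\sum_iY_i\cdot L_i^v(w)\ge0\qquad\forall w\in E.\tag{2.3}$$
*In particular,*
$$\sum_iY_i\cdot\Delta_i(w,v)+\sum_iY_i\cdot(-H_i(w))\le\ell(\pi w)\qquad\forall w\in Q,\tag{2.4}$$
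*where every term on the left is nonnegative.*

*Proof* By Slater's condition and the Lagrange multiplier theorem (Luenberger 1969, section 8.3), there are $Y_i\succeq0$ such that $\varphi=\ell\circ\pi+\sum_iY_i\cdot H_i$ is nonnegative on $E\cap\bigcap_i\Omega_i$. Since $\varphi(v)\le0$, the point $v$ is a minimizer with value $0$. The set $E$ is convex and the $\Omega_i$ are open, so $D\varphi(v)(w-v)\ge0$ for all $w\in E$. This is (2.3), and (2.4) is a rewriting of it. □

### 2.2 Extension of $\succeq$ convex maps

The following cutoff argument is familiar for scalar functions (see, e.g., Azagra and Mudarra 2019).

**Lemma 2.2** *Let $F:\Omega\to S^m$ be a block of class $C^r$, $2\le r\le\infty$, and let $K\subset\Omega$ be nonempty, compact and convex. There is a $\succeq$ convex $C^r$ map $G$ on the whole space such that $G=F$ near $K$ and $\{x:G(x)\preceq0\}$ is compact.*

*Proof* Take a $C^\infty$ function $\chi\ge0$ with compact support in $\Omega$ and equal to $1$ near $K$. Each point of $\operatorname{supp}\nabla\chi$ lies outside some closed ball that contains $K$ in its interior. By compactness, finitely many balls suffice, with centers $c_j$ and radii $r_j$.

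Let $\rho$ be $C^\infty$ and convex, with $\rho=0$ on $]-\infty,0]$ and $\rho'>0$ elsewhere. The function $\phi(x)=\sum_j\rho(\|x-c_j\|^2-r_j^2)$ is convex and coercive, and it vanishes near $K$. Its Hessian is positive definite on $\operatorname{supp}\nabla\chi$. Outside that compact set $D^2(\chi F)[h,h]\succeq0$. Hence $G=\chi F+M\phi I$ has the required properties for large $M$. □

### 2.3 Semialgebraic and subanalytic sets

We use the Tarski–Seidenberg theorem freely (Bochnak et al. 1998). A family $(R_b)_{b\in\mathbb R^q}$ is *semialgebraic* if the set $\{(b,z):z\in R_b\}$ is. A function of one variable is *algebraic* if a nonzero polynomial vanishes on its graph. For continuous functions on a compact interval this is equivalent to being semialgebraic.

**Lemma 2.3** *Let $f$ be analytic and not algebraic on an open interval containing the compact interval $J$. Let $(\Gamma_b)$ be a semialgebraic family of subsets of $\mathbb R^2$ with empty interior. Then the number of $s\in J$ with $(s,f(s))\in\Gamma_b$ is bounded independently of $b$.*

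*Proof* The family is described by the signs of finitely many polynomials in $(b,s,y)$. For fixed $b$, let $q_b$ be the product of those that are not identically zero in $(s,y)$. It vanishes on $\Gamma_b$, for otherwise $\Gamma_b$ would have an interior point. The functions $q_b(s,f(s))$ are nonzero and lie in one finite-dimensional space of analytic functions.

Suppose that their numbers of zeros in $J$ are unbounded. After normalization, a sequence of them with more and more zeros converges, with all derivatives, to a nonzero analytic function. Cover $J$ by finitely many closed intervals, on each of which some derivative of this limit has no zero. Rolle's theorem then bounds the number of zeros along the sequence, a contradiction. □

Globally subanalytic sets include the semialgebraic sets and the graphs of analytic maps restricted to compact semialgebraic subsets of their domains. They are stable under Boolean operations, products and projections. Part (i) below is definable choice (van den Dries and Miller 1996). Part (ii) combines analytic cell decomposition (ibid.) with the Puiseux theorem with parameters of Pawłucki (1984).

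**Proposition 2.1** (i) *A globally subanalytic family of nonempty sets has a globally subanalytic selection.*

(ii) *Let $W$ be a bounded globally subanalytic map on $V\times\,]0,\delta_0[$, with $V$ open and nonempty. There are a nonempty open set $V'\subset V$, an integer $q\ge1$ and $\epsilon>0$ such that $(v,t)\mapsto W(v,t^q)$ extends analytically from $V'\times\,]0,\epsilon[$ to $V'\times\,]-\epsilon,\epsilon[$.*

## 3 Linearization of small blocks

Contact sets have a Helly property that does not depend on the number of variables. The choice of $k$ spanning matrices in the proof of (i) also appears, for LMIs, in Averkov (2019).

**Proposition 3.1** *Let $H$ be a block. For each $t$ in a nonempty set $T$, let $M_t$ be a contact set of $H$ for some $Y_t\succeq0$. Then $\bigcap_tM_t\neq\emptyset$ in each of the following cases:*

(i) *$H$ has order at most $k$, and any $k+1$ or fewer of the sets $M_t$ meet;*

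(ii) *$H=-\log$ on positive definite matrices of any order, and any two of the sets $M_t$ meet.*

*Proof* (i) Choose $T_0\subset T$ with $|T_0|\le k$ and $\sum_{s\in T_0}\operatorname{Im}Y_s=\sum_{t\in T}\operatorname{Im}Y_t$. Take $\bar w$ in all the $M_s$, $s\in T_0$. Given $t\in T$, take $v$ in these sets and in $M_t$.

For $s\in T_0$ we have $Y_s\cdot\Delta_H(\bar w,v)=0$. Hence the positive semidefinite matrix $\Delta_H(\bar w,v)$ vanishes on each $\operatorname{Im}Y_s$, and therefore on $\operatorname{Im}Y_t$. Thus $Y_t\cdot\Delta_H(\bar w,v)=0$, that is, $\bar w\in M_t$.

(ii) By (2.2), $Y\cdot\Delta_{-\log}(X',X)=0$ if and only if $(X'-X)(X+sI)^{-1}u=0$ for all $s>0$ and $u\in\operatorname{Im}Y$. Equivalently, $X'-X$ annihilates the projections of these vectors $u$ onto the eigenspaces of $X$. Hence
$$M_t=\{X'\succ0:\ X'v=cv\ \ \forall(c,v)\in\Sigma_t\}$$
for some set $\Sigma_t$ of pairs with $c>0$.

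Let $V_c$ be the span of the vectors $v$ with $(c,v)\in\bigcup_t\Sigma_t$. Any two of these pairs are eigenpairs of a common symmetric matrix, so the spaces $V_c$ are mutually orthogonal. The matrix that acts as $c$ on $V_c$, and as the identity on the orthogonal complement of their sum, belongs to every $M_t$. □

**Theorem 3.1** *Let (1.1) be a generalized lift of order at most $k$, where $k\ge1$. Let $\ell_t$, $t\in T\neq\emptyset$, be affine functions, nonnegative on $C$, such that any $k+1$ or fewer of them have a common zero in $C$. Then there are affine maps $L_i$, with $L_i\preceq H_i$ on $\Omega_i$, such that every $\ell_t$ is nonnegative on the set*
$$\widehat C=\pi\{w\in E:\ L_i(w)\preceq0,\ i=1,\dots,p\}\supset C.\tag{3.1}$$

*Proof* Let $Q_t=\{w\in Q:\ell_t(\pi w)=0\}$. Any $k+1$ or fewer of these sets meet. Choose $w_t\in Q_t$, and let $Y_{it}$ be the multipliers of Lemma 2.1. By (2.4), $Q_t$ lies in the contact set of $H_i$ for $Y_{it}$ that contains $w_t$.

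If $H_i$ has order at most $k$, Proposition 3.1(i) gives a point $\bar w_i$ common to these contact sets, and we put $L_i=L_i^{\bar w_i}$.

If $H_i(w)=-\log X(w)-Z(w)$, then the contact sets of $-\log$ for $Y_{it}$ through $X(w_t)$ meet pairwise. Part (ii) gives a common point $\bar X$, and we put $L_i(w)=L_{-\log}^{\bar X}(X(w))-Z(w)$.

In both cases $L_i\preceq H_i$, and (2.1) gives $Y_{it}\cdot L_i=Y_{it}\cdot L_i^{w_t}$ for all $t$. So (2.3) becomes $\ell_t\circ\pi\ge-\sum_iY_{it}\cdot L_i$ on $E$, and the result follows. □

*Remark 3.1* For a fixed lift, all the sets (3.1) belong to one semialgebraic family, indexed by the coefficients of the $L_i$.

## 4 Constraints whose order cannot be reduced

### 4.1 Operator perspectives

Let $g:\,]0,\infty[\,\to\mathbb R$ be operator convex, that is, let $X\mapsto g(X)$ be $\succeq$ convex on positive definite matrices of every order. Such a function is analytic (Bhatia 1997, chapter V). Its perspective
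$$P_g(A,X)=A^{1/2}g(A^{-1/2}XA^{-1/2})A^{1/2}$$
is analytic and positively homogeneous on $S^m_{++}\times S^m_{++}$, and it is $\succeq$ convex there (Ebadian et al. 2011). We consider
$$C_g=\{(A,X,Z)\in S^m_{++}\times S^m_{++}\times S^m:\ P_g(A,X)\preceq Z\}.$$

Throughout this section $m\ge2$ and $g$ is not algebraic. Fix $c_0<c_1$ with $g''>0$ on $[c_0,c_1]$, and put $J=g'([c_0,c_1])$. The conjugate $g^*(s)=\sup_{c>0}\{sc-g(c)\}$ is analytic near $J$. It is not algebraic there, since otherwise $g(c)=\max_{s\in J}\{sc-g^*(s)\}$ would be semialgebraic on $[c_0,c_1]$, and hence algebraic everywhere. For $s\in J$ define
$$u_s=(1,s,\dots,s^{m-1})^T,\qquad \ell_s(A,X,Z)=u_s^T\big(Z-sX+g^*(s)A\big)u_s .$$

**Lemma 4.1** *Each $\ell_s$ is nonnegative on $C_g$. For each $m$-element set $\sigma\subset J$ there is $x_\sigma\in S^m_{++}\times S^m_{++}$, with $\|x_\sigma\|=1$, such that $z_\sigma=(x_\sigma,P_g(x_\sigma))$ is a zero of $\ell_s$ for all $s\in\sigma$.*

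*Proof* Apply $g(c)\ge sc-g^*(s)$ to the eigenvalues of $A^{-1/2}XA^{-1/2}$. This gives $P_g(A,X)\succeq sX-g^*(s)A$, and the first assertion follows.

Let $\sigma=\{s_1,\dots,s_m\}$ and $g'(a_j)=s_j$. The vectors $u_{s_j}$ form a basis, so there is an invertible $V$ with $V^Tu_{s_j}=e_j$. Put $A=VV^T$ and $X=V\operatorname{diag}(a_j)V^T$. Since $A^{-1/2}V$ is orthogonal, $P_g(A,X)=V\operatorname{diag}(g(a_j))V^T$. At this point $\ell_{s_j}$ takes the value $g(a_j)-s_ja_j+g^*(s_j)=0$. Rescaling gives $x_\sigma$. □

Let $T\subset J$ be finite with $|T|\ge m$. We say that $R\subset(S^m)^3$ *fits* $T$ if $\ell_s\ge0$ on $R$ for all $s\in T$, and $z_\sigma\in R$ for all $m$-element sets $\sigma\subset T$.

**Lemma 4.2** *For each semialgebraic family $(R_b)$, the sets $T$ that some $R_b$ fits have bounded cardinality.*

*Proof* Let $\Gamma_b$ be the graph of
$$s\mapsto\max\left\{\frac{u_s^T(sX-Z)u_s}{u_s^TAu_s}:\ (A,X,Z)\in R_b,\ A\succ0\right\},$$
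defined where the maximum exists. These graphs form a semialgebraic family of sets with empty interior. If $R_b$ fits $T$, the maximum equals $g^*(s)$ for all $s\in T$. We conclude by Lemma 2.3. □

**Theorem 4.1** *Let $g$ be operator convex on $]0,\infty[$ and not algebraic, and let $m\ge2$. Then $C_g$ has no generalized lift of order less than $m$. In particular, $\operatorname{ord}C_g=m$.*

*Proof* Suppose that such a lift exists, and let $T\subset J$ be finite with $|T|\ge m$. By Lemma 4.1, Theorem 3.1 applies to $(\ell_s)_{s\in T}$ with $k=m-1$. The resulting set $\widehat C$ fits $T$. As $T$ is arbitrary, Remark 3.1 contradicts Lemma 4.2. Finally, the block $P_g(A,X)-Z$ gives a lift of order $m$. □

*Remark 4.1* For $g=-\log$, the map $P_g$ is the operator relative entropy, which Fawzi et al. (2019) approximate by LMIs. For $g(c)=-c^\alpha$, $0<\alpha<1$, the map $-P_g$ is the weighted geometric mean. In that case $\operatorname{ord}C_g=0$ for rational $\alpha$ (Fawzi and Saunderson 2017), while $\operatorname{ord}C_g=m$ for irrational $\alpha$.

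### 4.2 A compact example

The set $C_g$ is unbounded, and $P_g$ is not defined everywhere. We now obtain the same conclusion within the setting of Auslender and Ramírez (2006).

**Theorem 4.2** *Let $m\ge2$ and $n=1+3m(m+1)/2$. There is a $\succeq$ convex $C^\infty$ map $G:\mathbb R^n\to S^m$, satisfying Slater's condition, such that $C=\{G\preceq0\}$ is compact and has no generalized lift of order less than $m$.*

*Proof* We place larger and larger pieces of $P_g$, with $g=-\log$, on parallel slices. Write $x=(A,X)$.

For $N\ge m$ choose $T_N\subset J$ with $N$ elements, and let $K_N$ be the convex hull of the points $x_\sigma$, $\sigma\subset T_N$. Lemma 2.2 gives an everywhere defined $\succeq$ convex $C^\infty$ map $P_N$ that equals $P_g$ near $K_N$. Choose $C^\infty$ functions $\chi_N\ge0$ with disjoint supports in $]0,1[$, such that $\chi_N=1$ near some point $\tau_N$. On $\Omega=\{(\tau,x):|\tau|<2,\ \|x\|<2\}$ put
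$$F_N(\tau,x)=\chi_N(\tau)P_N(x)+\big(\chi_N'(\tau)^2\|x\|^2+M_N\tau^2\big)I .$$

The mixed second derivatives of $F_N$ all contain the factor $\chi_N'$. Hence, for a unit vector $u$, the second derivative of $u^TF_Nu$ in the direction $(\eta,h)$ is at least
$$2\chi_N'^2\|h\|^2-b_N|\chi_N'|\,\|h\|\,|\eta|+(2M_N-b_N)\eta^2,$$
where $b_N$ does not depend on $M_N$. So $F_N$ is $\succeq$ convex for large $M_N>0$.

Choose $\epsilon_N>0$ such that the derivatives of $\epsilon_NF_N$ of orders $0,\dots,N$ have norm at most $2^{-N}$ on $\Omega$. Then $F=\sum_N\epsilon_NF_N$ is $C^\infty$ and $\succeq$ convex, and $-I\preceq F\preceq I$. The number $a=\sum_N\epsilon_NM_N$ is finite, because $F(-1,0)=aI$. Moreover,
$$F(\tau,x)=\epsilon_NP_g(x)+a\tau^2I\quad\text{near }\{\tau_N\}\times K_N.\tag{4.1}$$

Apply Lemma 2.2 to $F(\tau,x)-Z$ and the set $\{|\tau|\le1,\ \|x\|\le1,\ -2I\preceq Z\preceq2I\}$. This gives a map $G$ with $C$ compact and $G(0,0,2I)\prec0$.

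Now fix $N$, and define for $s\in T_N$
$$\iota_N(x,Z)=(\tau_N,\,x,\,\epsilon_NZ+a\tau_N^2I),\qquad \tilde\ell_s(\tau,x,Z)=\ell_s\big(\epsilon_Nx,\ Z-a(2\tau_N\tau-\tau_N^2)I\big).$$
Then $\tilde\ell_s\circ\iota_N=\epsilon_N\ell_s$. Let $s\in\sigma\subset T_N$ with $|\sigma|=m$. By (4.1), $G(\iota_Nz_\sigma)=0$, and near $\iota_Nz_\sigma$ we have
$$\tilde\ell_s+u_s^TGu_s=\epsilon_N\ell_s(x,P_g(x))+a(\tau-\tau_N)^2\|u_s\|^2\ge0,$$
with equality at $\iota_Nz_\sigma$. The left side is convex, so it is nonnegative everywhere. Hence the functions $\tilde\ell_s$, $s\in T_N$, are nonnegative on $C$, and any $m$ of them have a common zero in $C$.

If $C$ had a generalized lift of order less than $m$, Theorem 3.1 would give sets $\widehat C_N$ such that $\iota_N^{-1}(\widehat C_N)$ fits $T_N$. These preimages lie in one semialgebraic family, indexed by the coefficients of the $L_i$ and of $\iota_N$. This contradicts Lemma 4.2. □

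## 5 Reduction to scalar constraints under positive curvature

We combine the LMI description of quadratic $\succeq$ convex maps (Nie 2011, section 2) with a localization along the boundary, in the spirit of Helton and Nie (2009).

**Theorem 5.1** *Let $G:\mathbb R^n\to S^m$ be $\succeq$ convex and $C^2$. Suppose that $C=\{G\preceq0\}$ is compact, that Slater's condition holds, and that*
$$D^2G(a)[h,h]\succ0\qquad\forall a\in\operatorname{bd}C,\ \forall h\ne0.$$
*Then $C$ has a lift with $Q$ compact and with scalar $C^2$ blocks. The blocks are real analytic if $G$ is.*

*Proof* Take a basis $A_1,\dots,A_q$ of $S^m$ consisting of positive definite matrices. After a congruence, $\sum_jA_j=I$.

Fix $a\in\operatorname{bd}C$ and $\mu>0$ with $D^2G(a)[h,h]\succeq4\mu\|h\|^2I$. Define a linear map $\Phi:S^n\to S^m$ and scalar functions $\gamma_j$ by
$$\Phi(hh^T)=\tfrac12D^2G(a)[h,h]-\mu\|h\|^2I,\qquad \Delta_G(a+h,a)=\Phi(hh^T)+\sum_j\gamma_j(h)A_j .$$
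Then $\Phi(W)\succeq\mu\operatorname{trace}(W)I$ for $W\succeq0$. The $\gamma_j$ are as smooth as $G$, and $\gamma_j(h)=\mu\|h\|^2+o(\|h\|^2)$. Hence they are convex and nonnegative on some ball $\|h\|<2r$. On that ball $D^2G(a+h)[e,e]\succeq2\mu I$ for unit vectors $e$.

Let $R_a$ be the convex set of points $x$ for which some $(h,W,t,\tau)$ satisfies
$$\begin{gathered}\|h\|\le r,\qquad hh^T\preceq W,\qquad\|x-a-h\|\le\tau,\qquad\gamma_j(h)\le t_j\quad(j=1,\dots,q),\\ L_G^a(x)+\Phi(W)+\sum_jt_jA_j+2\mu r\tau I\preceq0.\end{gathered}\tag{5.1}$$
Apart from the scalar constraints $\gamma_j(h)\le t_j$, these are LMIs, by Schur complements. Taking the least $W$, $t$ and $\tau$, we see that $x\in R_a$ if and only if, for some $\|h\|\le r$,
$$\Gamma(x,h):=G(a+h)+DG(a)(x-a-h)+2\mu r\|x-a-h\|I\preceq0 .$$

First, for every $x$ there is $\|h\|\le r$ with $\Gamma(x,h)\preceq G(x)$. If $\|x-a\|\le r$, take $h=x-a$. Otherwise take $h=re$ with $e=(x-a)/\|x-a\|$, and use
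$$G(x)\succeq L_G^{a+h}(x),\qquad (DG(a+h)-DG(a))e\succeq2\mu rI.$$
Thus $C\subset R_a$.

Second, let $V_a$ be an open neighborhood of $a$ on which $(DG(x)-DG(a))e\preceq2\mu rI$ for all unit vectors $e$. For $x\in V_a$, the inequality $G(a+h)\succeq L_G^x(a+h)$ gives $\Gamma(x,h)\succeq G(x)$ for all $h$. Thus $R_a\cap V_a\subset C$.

Cover $\operatorname{bd}C$ by finitely many sets $V_a$, and let $R\supset C$ be the intersection of the corresponding sets $R_a$. If $x\in R\setminus C$, the segment from a Slater point $x^0$ to $x$ lies in $R$ and contains points of $V_a\setminus C$ for some $a$. This is impossible. So $R=C$, and the finitely many systems (5.1) describe $C$.

At $x^0$, the first step makes the last inequality in (5.1) strict. Increasing the $t_j$ slightly gives Slater's condition for the lift. Finally, $Q$ is closed. It is bounded because $x\in C$, and because $\Phi(W)$, $t_jA_j$ and $2\mu r\tau I$ are positive semidefinite with bounded sum. □

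*Remark 5.1* By Lemma 2.2, the $\gamma_j$ may be replaced by convex $C^2$ functions on all of $\mathbb R^n$. Also, for the map $G$ of Theorem 4.2, the perturbation $G+\epsilon\|x-x^0\|^2I$ lowers the order of the feasible set from $m$ to at most $1$, for every $\epsilon>0$.

## 6 The matrix logarithm

Because of Proposition 3.1(ii), the argument of section 4 cannot apply to $-\log X$. We use instead the approximate contacts that occur near multiples of the identity.

**Theorem 6.1** *Let $k\ge1$ and $m\ge(2k-1)(3k-1)$. Let $C$ be a convex subset of $\{(X,Z)\in S^m_{++}\times S^m:-\log X\preceq Z\}$ that contains $(X,-\log X)$ for all $X$ near $I$. Then $C$ has no lift in which $Q$ is compact and all blocks are real analytic of order at most $k$. This remains true if $E$ may be any convex semialgebraic set.*

A typical such set is $\{\frac12I\preceq X\preceq\frac32I,\ -\log X\preceq Z\preceq I\}$. The case $k=1$ covers all $m\ge2$, and $(2k-1)(3k-1)\le6k^2$ gives the bound stated in the abstract.

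Put $d=2k-1$, so that $m\ge(k+d)d$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $S^m$, and let $\nu=\dim\mathcal P$. For $B_0\in S^m$ and a tuple $\mathbf u=(u_1,\dots,u_k)$ of vectors, define
$$N(\mathbf u)=\{B\in S^m:\ BB_0^lu_r=0\ \text{ for }0\le l<d,\ 1\le r\le k\}.$$

**Lemma 6.1** *Suppose that $B_0$ has simple eigenvalues. For almost every choice of $k$-tuples $\mathbf u^1,\dots,\mathbf u^\nu$, no nonzero $q\in\mathcal P$ vanishes on all the spaces $N(\mathbf u^1),\dots,N(\mathbf u^\nu)$.*

*Proof* Call a tuple of any length *regular* if the vectors $B_0^lu_r$, $l<d$, are independent. Let $\Pi(\mathbf u)$ be the projector onto their orthogonal complement. On regular tuples $\Pi$ is a rational map, and $N(\mathbf u)=\Pi S^m\Pi$. The assertion is therefore the injectivity of a linear map whose entries are rational in the tuples, and one regular example suffices. We choose the tuples successively, each lowering the dimension of the kernel. It is thus enough to show that a polynomial $q\in\mathcal P$ that vanishes on $N(\mathbf u)$ for all regular $k$-tuples is zero.

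Take $k+d$ disjoint groups of $d$ vectors from an orthonormal eigenbasis of $B_0$. Let $u_1,\dots,u_k,v_1,\dots,v_d$ be the sums of these groups. By Vandermonde's determinant, $\mathbf u$ and $\mathbf v$ are regular. Moreover, $\Pi(\mathbf v)u_r=u_r$.

For $\mathbf v'$ near $\mathbf v$, the vectors $u_r'=\Pi(\mathbf v')u_r$ form a regular tuple, and $\sum_jv_j'v_j'^T\in N(\mathbf u')$. So $q(\sum_jv_j'v_j'^T)=0$ for $\mathbf v'$ near $\mathbf v$, and hence for all $\mathbf v'$. Thus $q(\sum_jt_jv_j'v_j'^T)=0$ for all $t\ge0$. For $l\le d$, the coefficient of $t_1\cdots t_l$ shows that $D^lq(0)$ vanishes on all $l$-tuples of rank one matrices. These matrices span $S^m$, so $q=0$. □

The next lemma is the classical maximal volume argument.

**Lemma 6.2** *Let $(Y_j)$ be a finite family of at least $k$ positive semidefinite matrices, of a common order at most $k$. There is a set $\Lambda$ of $k$ indices such that $Y_j\preceq k^2\sum_{r\in\Lambda}Y_r$ for all $j$.*

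*Proof* Write each $Y_j$ as a sum of at most $k$ terms $\xi\xi^T$. Among all these vectors choose a basis $(\xi_l)$ of their span with maximal volume. By Cramer's rule, each $\xi$ has coordinates in $[-1,1]$ in this basis, so $\xi\xi^T\preceq k\sum_l\xi_l\xi_l^T$. Let $\Lambda$ contain the indices from which the $\xi_l$ come. □

**Lemma 6.3** *Let $H$ be a $C^2$ block and $Q$ a compact subset of its domain. For $Y\succeq0$ in a bounded set there is a constant $b$ such that, in any fixed norm on affine functions,*
$$\|Y\cdot(L_H^w-L_H^v)\|^2\le b\,Y\cdot\Delta_H(w,v)\qquad\forall v,w\in Q.$$

*Proof* Put $\varphi=Y\cdot\Delta_H(\cdot,v)\ge0$. For a small $\eta>0$, independent of $v$, $w$ and $Y$, Taylor's formula gives
$$0\le\varphi(w-\eta\nabla\varphi(w))\le\varphi(w)-\tfrac\eta2\|\nabla\varphi(w)\|^2.$$
The affine function $Y\cdot(L_H^w-L_H^v)$ has gradient $\nabla\varphi(w)$ and takes the value $\varphi(w)$ at $w$. Since $w$ and $\varphi(w)$ are bounded, the result follows. □

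*Proof of Theorem 6.1* Suppose that such a lift exists.

*Step 1: a curve in $Q$.* The set $Q$ is globally subanalytic, being compact and defined by analytic blocks. Proposition 2.1(i) gives a globally subanalytic map $X\mapsto w(X)\in Q$, defined near $I$, with $\pi w(X)=(X,-\log X)$. Apply part (ii) to
$$W(c,B,\delta)=w(cI+\delta B),$$
with $(c,B)$ near $(1,0)$. We obtain a compact interval $J$ of positive length, a matrix $B_0$ with simple eigenvalues, and $\epsilon>0$ with the following properties. The map $W$ and all its derivatives in $(c,B)$ extend continuously to $J\times\{\|B-B_0\|\le\epsilon\}\times[0,\epsilon]$. The curve $\bar w(c)=W(c,B_0,0)\in Q$ is analytic near $J$.

Put $K_i(a)=D^2H_i(\bar w(a))[\bar w'(a),\bar w'(a)]\succeq0$. The entries of a row of $K_i$ span a space of analytic functions of dimension at most $k$. The Wronskian of a basis of this space has finitely many zeros in $J$. Hence, for all but finitely many $c\in J$, and for all $i$ and $\xi$,
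$$K_i(a)\xi=O(|a-c|^k)\ \text{ as }a\to c\quad\Longrightarrow\quad K_i(a)\xi=0\ \ \forall a\in J.\tag{6.1}$$

By Lemma 6.1 we can choose $pk\nu+1$ nonzero vectors $u_j$ such that its conclusion holds for any $\nu$ disjoint $k$-tuples among them. In Steps 2 and 3 we fix an interior point $c$ of $J$ satisfying (6.1).

*Step 2: choice of multipliers.* Let $X_\delta=cI+\delta B_0$ and $w_\delta=w(X_\delta)$. The function
$$(X,Z)\mapsto u_j^T\big(Z-L_{-\log}^{X_\delta}(X)\big)u_j$$
is nonnegative on $C$ and vanishes at $\pi w_\delta$. Let $Y_{ij}(\delta)$ be its multipliers from Lemma 2.1. They are bounded as $\delta\to0$, by (2.4) at the Slater point $w^0$.

For each block $i$, apply Lemma 6.2 $\nu$ times to $(Y_{ij}(\delta))_j$, removing the selected indices each time. This gives disjoint $k$-element sets $\Lambda_{i1},\dots,\Lambda_{i\nu}$. Some index $j$ is selected for no block, and for this index
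$$Y_{ij}(\delta)\preceq k^2\sum_{r\in\Lambda_{i\alpha}}Y_{ir}(\delta)\qquad\forall i,\ \forall\alpha.\tag{6.2}$$
From now on $\delta\to0$ along a sequence on which $j$ and all the sets $\Lambda_{i\alpha}$ are constant, and $Y_{ij}(\delta)\to\bar Y_i$.

*Step 3: $\bar Y_i\cdot L_i^{\bar w(a)}$ does not depend on $a$.* Fix $i$. Let $N_\alpha$ be the space $N(\mathbf u)$ for the tuple indexed by $\Lambda_{i\alpha}$. For $\|B\|\le\epsilon$ put
$$\Theta_\delta(B)=Y_{ij}(\delta)\cdot\big(L_i^{W(c,B_0+B,\delta)}-L_i^{w_\delta}\big).$$

Let $B\in N_\alpha$, $\|B\|\le\epsilon$, and $r\in\Lambda_{i\alpha}$. In the Neumann series for $(X_\delta+sI)^{-1}u_r$, the first $d$ terms are annihilated by $B$. Hence
$$\|\delta B(X_\delta+sI)^{-1}u_r\|=O\big(\delta^{d+1}(c+s)^{-d-1}\big),$$
and (2.2) gives $u_r^T\Delta_{-\log}(X_\delta+\delta B,X_\delta)u_r=O(\delta^{2d+2})$. By (2.4) and (6.2),
$$Y_{ij}(\delta)\cdot\Delta_i\big(w(X_\delta+\delta B),w_\delta\big)=O(\delta^{2d+2}).$$
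Lemma 6.3 now shows that $\Theta_\delta(B)=O(\delta^{d+1})$, uniformly for these $B$.

The derivatives of $\Theta_\delta$ of each order are bounded uniformly in $\delta$. On the ball of $N_\alpha$ with radius $\varrho=\delta^{1/(2d)}$, the Taylor polynomial of $\Theta_\delta$ at $0$ of degree $2d(d+1)$ is therefore also $O(\delta^{d+1})$. By rescaling and equivalence of norms, the coefficients of degree at most $d$ of its restriction to $N_\alpha$ are $O(\delta^{d+1}\varrho^{-d})=O(\delta^{d+1/2})$. Restriction to $N_1,\dots,N_\nu$ is injective on $\mathcal P$, so
$$D^l\Theta_\delta(0)=O(\delta^{d+1/2}),\qquad l=1,\dots,d.$$

Since $W(c,B_0+tI,\delta)=W(c+\delta t,B_0,\delta)$, we have
$$D^l\Theta_\delta(0)[I,\dots,I]=\delta^l\,Y_{ij}(\delta)\cdot\partial_c^lL_i^{W(c,B_0,\delta)}.$$
Divide by $\delta^l$ and pass to the limit. The derivatives of orders $1,\dots,d$ of $a\mapsto\bar Y_i\cdot L_i^{\bar w(a)}$ then vanish at $c$. Now
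$$\partial_aL_i^{\bar w(a)}(w)=D^2H_i(\bar w(a))[\bar w'(a),\,w-\bar w(a)].\tag{6.3}$$
Taking $w=\bar w(a)+\bar w'(a)$ yields $\bar Y_i\cdot K_i(a)=O(|a-c|^{2k-1})$. For $\xi\in\operatorname{Im}\bar Y_i$ it follows that
$$\|K_i(a)\xi\|^2\le\|K_i(a)\|\,\xi^TK_i(a)\xi=O(|a-c|^{2k-1}).$$
By analyticity, $K_i(a)\xi=O(|a-c|^k)$. So (6.1) gives $\bar Y_i\cdot K_i=0$ on $J$.

The Hessian of the convex function $\bar Y_i\cdot H_i$ at $\bar w(a)$ therefore annihilates $\bar w'(a)$. By (6.3), $\bar Y_i\cdot L_i^{\bar w(a)}$ is constant on $J$.

*Step 4: conclusion.* Fix $a_0\in J$ independently of $c$, and consider the semialgebraic set
$$\widehat C=\pi\{w\in E:\ L_i^{\bar w(a_0)}(w)\preceq0\ \ \forall i\}\supset C.$$
Pass to the limit in (2.3), and use Step 3 to replace $\bar w(c)$ by $\bar w(a_0)$. Since $L_{-\log}^{cI}(X)=(1-\log c)I-X/c$, we obtain
$$\min_{(X,Z)\in\widehat C}\ u_j^T(Z+X/c)u_j=(1-\log c)\|u_j\|^2,$$
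the minimum being attained at $(cI,-(\log c)I)$.

The index $j$ depends on $c$, but one index occurs for infinitely many $c\in J$. For that index, the left side is a semialgebraic function of $c$ on the set where it is defined. This contradicts Lemma 2.3. □

*Remark 6.1* For $m=2$, Theorem 6.1 determines the least order of a compact analytic lift of the typical set above, namely $2$. For larger $m$ we do not determine this order. We also do not know whether scalar blocks that are merely $C^1$ can represent the logarithm. Theorems 4.1 and 4.2 need neither analyticity of the blocks nor compactness of $Q$.
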